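# A smoothed Helly theorem for nonconvex minimization with many inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal value of a convex program in $n$ variables is determined by at most $n+1$ constraints. A nonconvex program may need all of its $m$ constraints. We study programs on a compact convex set whose functions become convex after adding a multiple of $\|u\|^2$, where $u$ consists of $p$ of the variables. This includes all functions with Lipschitz gradients. We add a random linear function of $u$ to the objective and relax all constraints by one common random tolerance.

We prove that, with probability at least $1-\eta$, some $O(\log m)$ constraints give exactly the global optimal value of the perturbed problem, or prove it infeasible. The order $\log m$ is sharp, and no constraint qualification is assumed. The constant is polynomial in $n$ and exponential in $p$. It also depends on the curvature bound, the sizes of the perturbations and $\eta$.

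With the same probability, and with these parameters fixed, we obtain two algorithmic results for the perturbed problem. Polynomial programs of fixed degree on the unit cube, with $p=n$, are solved globally and exactly in $O(m\log m)$ expected arithmetic operations. In the general case, a trust-region model algorithm finds a feasible $\varepsilon$-global minimizer, or proves infeasibility, by solving $O(\log(1/\varepsilon))$ convex subproblems.

**Key words:** Nonlinear programming, Helly's theorem, smoothed analysis, global optimization, trust regions, working sets.

## 1 Introduction

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad C_j(x)\le 0,\ \ j=1,\dots,m,\quad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is compact and convex and $m$ may be much larger than $n$.

Problems of this shape motivate the semifeasible algorithm of Martínez [19]. That method avoids slack variables and leaves strongly satisfied constraints out of its subproblems. Its guarantees are local. In particular, as observed in [19], it usually cannot tell an infeasible problem from a nonglobal minimizer of the infeasibility. Two questions arise. How many constraints are needed to determine the global answer to (1)? Can this answer be found at a cost essentially proportional to $m$?

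For convex problems the theory is classical. By Helly's theorem $n+1$ constraints are enough, and this underlies the linear-time algorithms in fixed dimension [1], [9], [20].

Without convexity all $m$ constraints may be needed, even for quadratic functions of two variables. Exact methods for polynomial problems take $m^{O(n)}$ operations [4]. Maximizing the Euclidean norm on a polytope is W[1]-hard with respect to $n$ [18], so no worst-case exponent independent of $n$ is expected. The nonconvex Helly theorems known to us either restrict the topology of the intersections of the sets [15] or have approximate conclusions [12]. In nonconvex scenario optimization, the number of relevant constraints is measured after the problem has been solved [7].

We answer both questions in the sense of smoothed analysis [22]. Write $x=(u,w)$ with $u\in[0,1]^p$. Suppose that adding $\frac L2\|u\|^2$ makes $f$ and every $C_j$ convex, and that $f$ varies by at most $1$ on $\Omega$. We add $\langle a,u\rangle$ to the objective and replace the constraints by $C_j(x)\le t$. Here $a$ is uniform in $[-\sigma,\sigma]^p$ and $t$ is uniform in $[0,\tau]$. Only $p+1$ random numbers are used, whatever the value of $m$.

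Put $\kappa=57pL/(\sigma\tau\eta^2)$. For the parameter ranges given in Section 2, each of the following statements about the perturbed problem holds with probability at least $1-\eta$.

- Some set of at most $(n+1)^2(cp\kappa^2)^p\ln(2m/\eta)$ constraints gives the same optimal value as the whole problem, or is already infeasible (Theorem 5.2). Here $c$ is an absolute constant. If $p=n$ and the problem is feasible, the two problems have the same unique solution.
- If $p=n$, $\Omega$ is the unit cube and the data are polynomials of degree at most $d$, the exact answer is found in $O(m\log m)$ expected arithmetic operations, for fixed $n$, $d$ and $\kappa$ (Theorem 6.2).
- If $L$ is known, a feasible point within $\varepsilon$ of the optimal value, or a proof of infeasibility, is found by solving $O((49p\kappa)^{p/2}\log(p\kappa/\varepsilon))$ convex programs (Theorem 7.2).

The first statement is the main result. Proposition 5.3 shows that a factor of order $(L/\sigma)^{p/2}\log m$ is unavoidable for each fixed $p$. If either perturbation is omitted, all $m$ constraints may be needed.

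The proof goes as follows. The points at distance about $r$ from the solution can be excluded with a bounded number of constraints, but there are infinitely many scales $r$. Take a set $B$ of at most $n+1$ indices that supports the solution to first order, and let $E_B$ be the set of vectors $a$ for which $B$ has this role. We show that $B$ alone handles the scale $r$ unless $E_B$ has a hole of size proportional to $r$ near $a$. The points at which a set has holes at $N$ scales have measure exponentially small in $N$. There are at most $(m+1)^{n+1}$ sets $B$, so only $O(\log m)$ scales need additional constraints.

Generic regularity under linear perturbations and shifts of the constraints is studied in [5], [8], [13]. The common shift used here appears in [5]. Those results are qualitative. Smoothed bounds for low-rank quasi-concave minimization on polytopes are given in [17].

Several of our tools are classical. Lemma 3.1 quantifies the generic calmness of [8], Lemma 3.3 is a form of Jensen's lemma [10], and Lemma 4.3 is a standard packing argument of Carleson and John–Nirenberg type [11]. Section 6 uses the reweighting method of [9], with nets as in [6] and large weight factors as in [3]. Section 7 uses branch and bound with second-order models [2]. Such methods are known to keep few boxes near a nondegenerate minimizer, with constants that depend on that minimizer [14], [16]. Our bound is uniform over the problem class. It should be compared with the worst-case order $\varepsilon^{-n/2}$ for smooth functions [21] and the bound $O(\varepsilon^{-p/2})$ for quadratic programs with $p$ negative eigenvalues [23].

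The assumptions are stated in Section 2. Section 3 describes the effect of the perturbations, and Section 4 studies the sets $E_B$. The main theorem and its sharpness are proved in Section 5. The algorithms are analyzed in Sections 6 and 7, and Section 8 contains conclusions.

**Notation**

The symbol $\|\cdot\|$ is the Euclidean norm. We write $|S|$ for the cardinality of a set of indices and for the Lebesgue measure of a set of points. If $Q$ is a cube, $\lambda Q$ is the closed cube with the same center and $\lambda$ times the side. The vector of ones is $\mathbf 1$.

## 2 General assumptions on the problem

We write $x=(u,w)$, where $u\in\mathbb R^p$ and $1\le p\le n$. When $p=n$ there is no $w$. The following assumptions are used throughout.

(i) $\Omega$ is nonempty, compact and convex. Its projection $\Omega_0$ on the variables $u$ is contained in $[0,1]^p$.

(ii) The functions $f,C_1,\dots,C_m$ are continuous on $\Omega$. For some $L\ge1$, the functions $f+\frac L2\|u\|^2$ and $C_j+\frac L2\|u\|^2$ are convex on $\Omega$.

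(iii) $\max_\Omega f-\min_\Omega f\le1$.

After translation and scaling, every problem that satisfies the assumptions of [19] satisfies (i)–(iii) with $p=n$.

Fix $\sigma\in(0,1/p]$ and $\tau\in(0,1]$. Let $a$ and $t$ be independent and uniformly distributed in $A=[-\sigma,\sigma]^p$ and $[0,\tau]$, respectively. The perturbed problem $P(a,t)$ is

$$\text{Minimize } f_a(x)\equiv f(x)+\langle a,u\rangle\quad\text{subject to}\quad C_j(x)\le t,\ \ j=1,\dots,m,\quad x\in\Omega .$$

For $J\subset\{1,\dots,m\}$, the problem $P_J(a,t)$ keeps $x\in\Omega$ and only the constraints with $j\in J$. We say that $J$ is *sufficient* if one of the following holds:

- $P_J(a,t)$ is infeasible;
- $P(a,t)$ is feasible, $P_J(a,t)$ has the same optimal value, and all solutions of $P_J(a,t)$ have the same component $u$.

If $p=n$, the second alternative means that the two problems have the same unique solution.

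Given $\eta\in(0,1)$, define

$$\Lambda=\frac{18}{\tau\eta},\qquad M=\frac{19L}{\tau\eta},\qquad \gamma=\frac{\sigma\eta}{3p},\qquad \kappa=\frac M\gamma=\frac{57pL}{\sigma\tau\eta^2}. \tag{2}$$

Then $(1+\Lambda)L\le M\le\kappa$ and $\kappa\ge57$. We use Helly's theorem in the following form.

**Lemma 2.1.** *Let $D\subset\Omega$ be nonempty and convex, and let $z\in\mathbb R^p$. Let $q_j$ be finitely many functions such that each $q_j+\frac M2\|u\|^2$ is convex. If $\max_j q_j\ge\beta$ on $D$, there is a nonempty set $B$ of at most $n+1$ indices such that*

$$\max_{j\in B}q_j(x)\ge\beta-\frac M2\|u-z\|^2\quad\text{for all }x\in D .$$

*Proof.* The sets $\{x\in D\mid q_j(x)+\frac M2\|u-z\|^2<\beta\}$ are convex and have no common point. By Helly's theorem, some subfamily of at most $n+1$ of them has no common point. □

## 3 Properties of the perturbed problem

In this section we show that the random tolerance makes a penalty function exact and that the random linear term gives it quadratic growth.

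Put $h=\max_jC_j$. For $s\in\mathbb R$, let $v_a(s)$ be the optimal value of $P(a,s)$. If that problem is infeasible, set $v_a(s)=\max_\Omega f_a+1$. For $a\in A$, the function $v_a$ is nonincreasing and takes values in an interval of length at most $3$. We call $(a,t)$ *calm* if

$$|v_a(s)-v_a(t)|\le\Lambda|s-t|\quad\text{for all }s\in\mathbb R. \tag{3}$$

**Lemma 3.1.** *For each $a\in A$, the probability over $t$ that $(a,t)$ is not calm is at most $\eta/3$.*

*Proof.* Suppose that (3) fails for some $s$. By monotonicity, the segment between $s$ and $t$ can be enlarged to an open interval $(\alpha,\beta)$ that contains $t$ and satisfies $v_a(\alpha)-v_a(\beta)>\Lambda(\beta-\alpha)$.

Let $O$ be the union of all intervals satisfying this inequality. A compact subset of $O$ is covered by finitely many of them, and a minimal such cover splits into two families of disjoint intervals. Each family has total length at most $3/\Lambda$. Hence $|O|\le6/\Lambda=\tau\eta/3$. □

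For fixed $t$, put $g_0=f$ and $g_j=f+\Lambda(C_j-t)$ for $j=1,\dots,m$. Each $g_j+\frac M2\|u\|^2$ is convex, and

$$\max_{0\le j\le m}g_j=f+\Lambda\max\{0,h-t\}.$$

For nonempty $B\subset\{0,\dots,m\}$ and $u\in\Omega_0$, define

$$\Phi_B(u)=\min\Big\{\max_{j\in B}g_j(u,w)\ \Big|\ (u,w)\in\Omega\Big\}.$$

These functions are bounded and lower semicontinuous, and they increase with $B$. Write $\Phi=\Phi_{\{0,\dots,m\}}$ and

$$\psi(b)=\min_{u\in\Omega_0}\,[\Phi(u)+\langle b,u\rangle],\qquad b\in\mathbb R^p .$$

The functions $\Phi_B$ and $\psi$ depend on $t$ but not on $a$.

**Lemma 3.2.** *Let $(a,t)$ be calm. If $P(a,t)$ is infeasible, then $h\ge t+1/\Lambda$ on $\Omega$. If it is feasible, then $\psi(a)=v_a(t)$.*

*Proof.* Take $x\in\Omega$ and put $s=h(x)$. In the infeasible case, $s>t$ and $v_a(t)-v_a(s)\ge1$. So (3) gives $s-t\ge1/\Lambda$.

In the feasible case, $s\le t$ implies $f_a(x)\ge v_a(t)$, with equality at a solution. If $s>t$, then $f_a(x)+\Lambda(s-t)\ge v_a(s)+\Lambda(s-t)\ge v_a(t)$. □

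Let $G$ be the set of $b\in\mathbb R^p$ for which some $u_b\in\Omega_0$ satisfies

$$\Phi(u)+\langle b,u\rangle\ge\psi(b)+\gamma\|u-u_b\|^2\quad\text{for all }u\in\Omega_0. \tag{4}$$

For $b\in G$, the point $u_b$ is the unique minimizer of the left-hand side. The set $G$ is closed, because $\psi$ is continuous and $\Omega_0$ is compact.

**Lemma 3.3.** *For each $t$, the probability over $a$ that $a\notin G$ is at most $\eta/3$.*

*Proof.* For each $b\in R=[-\sigma+2\gamma,\sigma]^p$, choose a minimizer $y_b$ of $\Phi(u)+\langle b,u\rangle-\gamma\|u\|^2$ on $\Omega_0$. Put $T(b)=b-2\gamma y_b$, which belongs to $A$. The minimality of $y_b$ can be written as

$$\Phi(u)+\langle T(b),u\rangle\ge\Phi(y_b)+\langle T(b),y_b\rangle+\gamma\|u-y_b\|^2\quad\text{for all }u\in\Omega_0.$$

Thus $T(b)\in G$.

Adding the minimality inequalities for $b$ and $b'$ gives $\langle b-b',y_b-y_{b'}\rangle\le0$. Therefore $\|T(b)-T(b')\|\ge\|b-b'\|$. So $R$ is the image of a subset of $G\cap A$ under a nonexpansive map, and $|G\cap A|\ge|R|$. Finally,

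$$|R|/|A|=(1-\gamma/\sigma)^p\ge1-p\gamma/\sigma=1-\eta/3. \qquad\square$$

**Remark.** Calmness, the condition $a\in G$ and the sufficiency of a given $J$ define Borel sets of pairs $(a,t)$. Indeed, the second set is closed. The other two are described by countably many comparisons of optimal values, which are Borel functions of $(a,t)$. So estimates with one variable fixed can be combined by Fubini's theorem.

## 4 A supporting set fails at few scales

In this section $t$ is fixed. For nonempty $B\subset\{0,\dots,m\}$, let $E_B$ be the set of $b\in G$ such that

$$\Phi_B(u)+\langle b,u\rangle\ge\psi(b)-\frac M2\|u-u_b\|^2\quad\text{for all }u\in\Omega_0. \tag{5}$$

**Lemma 4.1.** *Every $b\in G$ belongs to some $E_B$ with $|B|\le n+1$.*

*Proof.* Apply Lemma 2.1 with $D=\Omega$, $q_j=g_j+\langle b,u\rangle$, $\beta=\psi(b)$ and $z=u_b$. □

The quadratic term in (5) has the wrong sign for proving optimality. The next lemma shows that the sign can be corrected by using (5) for a different linear perturbation.

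**Lemma 4.2.** *Let $a\in G$, $y\in\Omega_0$ and $r=\|y-u_a\|>0$. There is $a'\in\mathbb R^p$ with $\|a'-a\|\le Mr$ such that, for every $B$,*

$$\operatorname{dist}(a',E_B)<\frac{\gamma r}{4\sqrt\kappa}\quad\Longrightarrow\quad\Phi_B(y)+\langle a,y\rangle>\psi(a).$$

*Proof.* Let $\hat\Phi$ be the largest lower semicontinuous convex minorant of $\Phi$ on $\Omega_0$. For $b\in G$, inequality (4) provides a continuous convex minorant of $\Phi$ that touches it at $u_b$. Hence

$$\hat\Phi(u)+\langle b,u\rangle\ge\psi(b)+\gamma\|u-u_b\|^2\quad\text{for all }u\in\Omega_0, \tag{6}$$

with equality at $u=u_b$.

Let $z$ minimize $\hat\Phi(u)+\langle a,u\rangle+\frac M2\|u-y\|^2$ on $\Omega_0$. Put

$$a'=a+M(z-y),\qquad \alpha=\|z-y\|.$$

Comparing $z$ with $u_a$ and using (6), we get $\alpha\le r$. So $\|a'-a\|\le Mr$. By convexity, $z$ also satisfies

$$\hat\Phi(u)\ge\hat\Phi(z)+\langle a',z-u\rangle\quad\text{for all }u\in\Omega_0. \tag{7}$$

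Now take $b\in E_B$ with $\|b-a'\|\le\gamma r/(4\sqrt\kappa)$, and put $\beta=\|z-u_b\|$. By (6) and (7),

$$\gamma\beta^2\le\hat\Phi(z)-\hat\Phi(u_b)+\langle b,z-u_b\rangle\le\langle b-a',z-u_b\rangle .$$

Therefore $\beta\le r/(4\sqrt\kappa)$.

We apply (5) at $y$, then (7) at $u_b$, and then (6) for the vector $a$ at $z$:

$$\begin{aligned}
\Phi_B(y)+\langle a,y\rangle
&\ge\hat\Phi(u_b)+\langle b,u_b-y\rangle+\langle a,y\rangle-\tfrac M2\|y-u_b\|^2\\
&\ge\hat\Phi(z)+\langle a,z\rangle+\langle a'-a,z-y\rangle+\langle b-a',u_b-y\rangle-\tfrac M2\|y-u_b\|^2\\
&\ge\psi(a)+\gamma\|z-u_a\|^2+M\alpha^2-\|b-a'\|(\alpha+\beta)-\tfrac M2(\alpha+\beta)^2 .
\end{aligned}$$

Since $(\alpha+\beta)^2\le\frac32\alpha^2+3\beta^2$ and $M\ge4\gamma$, the last expression is at least

$$\psi(a)+\gamma\big(\|z-u_a\|^2+\alpha^2\big)-\tfrac32M\beta^2-\|b-a'\|(\alpha+\beta).$$

By the triangle inequality, $\|z-u_a\|^2+\alpha^2\ge r^2/2$. Moreover, $\frac32M\beta^2\le\frac3{32}\gamma r^2$. Since $\alpha+\beta\le2r$ and $\kappa\ge4$, we also have $\|b-a'\|(\alpha+\beta)\le\frac14\gamma r^2$. Thus

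$$\Phi_B(y)+\langle a,y\rangle\ge\psi(a)+\tfrac5{32}\gamma r^2>\psi(a).\qquad\square$$

Thus, if $B$ does not exclude $y$, the set $E_B$ has a hole around $a'$. We now count the scales at which a set can have holes.

Repeated bisection of $A$ produces dyadic cubes of generations $k=0,1,\dots$, with side $s_k=2\sigma2^{-k}$. We take them half-open and disregard the null part of $A$ that they do not cover. Let $E\subset\mathbb R^p$ and $\theta\in(0,1]$, and let $d_E$ be the distance to $E$ in the maximum norm.

A dyadic cube $Q$ of side $s$ is called *porous* for $E$ if it meets $E$ and $d_E>\theta s$ at some point of $3Q$. Let $N_E(a)$ be the number of porous cubes that contain $a$.

**Lemma 4.3.** *For every set $E$ and every positive integer $l$, the probability that $N_E(a)>4l(16/\theta)^p$ is at most $2^{-l}$.*

*Proof.* Let $Q$ be porous, with side $s$. By continuity, $d_E=\theta s$ at some point of $3Q$. Let $W_Q$ be the open cube of side $\theta s$ centered at that point. It lies in the interior of $4Q$, and $\theta s/2<d_E<3\theta s/2$ on it.

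Consequently, a point belongs to sets $W_Q$ of at most two generations, and to at most $4^p$ of them in each generation. If $R$ is dyadic and $Q\subset R$, then $4Q\subset4R$. Hence

$$\sum_{Q\subset R,\ Q\text{ porous}}|Q|=\theta^{-p}\sum_{Q\subset R,\ Q\text{ porous}}|W_Q|\le K|R|,\qquad K=2(16/\theta)^p. \tag{8}$$

Define the depth of a porous cube as the number of porous cubes that contain it, itself included. The porous cubes of depth $i\ge1$ are disjoint, and their union is $\{N_E\ge i\}$.

Put $D=\lfloor2K\rfloor$ and let $R$ have depth $i$. A point of $R$ with $N_E\ge i+D$ lies in at least $D+1>2K$ porous subcubes of $R$. By (8), such points occupy at most half of $R$. Summing over $R$ gives

$$|\{N_E\ge i+D\}|\le\tfrac12|\{N_E\ge i\}|.$$

By induction, $|\{N_E\ge1+lD\}|\le2^{-l}|A|$, which implies the result. □

## 5 A logarithmic number of constraints is sufficient

The scales at which holes occur are treated by the following lemma.

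**Lemma 5.1.** *Let $a\in G$ and $\rho>0$. There is a nonempty set $B$ of at most $(n+1)(9\sqrt{p\kappa})^p$ indices such that $\Phi_B(y)+\langle a,y\rangle>\psi(a)$ for all $y\in\Omega_0$ with $\rho/2<\|y-u_a\|\le\rho$.*

*Proof.* We may suppose that such points $y$ exist. Cover them with at most $\lceil8\sqrt{p\kappa}\rceil^p$ cubes of diameter $\delta=\rho/(4\sqrt\kappa)$, each containing one of these points. On such a cube $Q$ we have $\|u-u_a\|\ge\rho/4$. By (4),

$$\max_jg_j(x)+\langle a,u\rangle-\psi(a)\ge\gamma\rho^2/16=M\delta^2$$

on $D=\{x\in\Omega\mid u\in Q\}$.

Apply Lemma 2.1 with $z$ the center of $Q$. It gives at most $n+1$ indices for which the restricted maximum is at least $M\delta^2/2>0$ on $D$. Let $B$ be the union of these index sets. □

**Theorem 5.2.** *Suppose that (i)–(iii) hold and let $\kappa$ be given by (2). With probability at least $1-\eta$, the problem $P(a,t)$ has a sufficient set with at most*

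$$H=(n+1)^2\,(cp\kappa^2)^p\,\ln(2m/\eta) \tag{9}$$

*elements, where $c$ is an absolute constant.*

*Proof.* Put

$$\theta=\frac1{8\sqrt p\,\kappa^{3/2}},\qquad l=\Big\lceil\log_2\frac{3(m+1)^{n+1}}{\eta}\Big\rceil,\qquad N=4l(16/\theta)^p .$$

There are at most $(m+1)^{n+1}$ nonempty sets $B\subset\{0,\dots,m\}$ with $|B|\le n+1$. For fixed $t$, the sets $E_B$ do not depend on $a$. By Lemmas 3.3 and 4.3, with probability at least $1-2\eta/3$ over $a$,

$$a\in G\quad\text{and}\quad N_{E_B}(a)\le N\ \text{ for all these sets }B. \tag{10}$$

In view of Lemma 3.1, it is enough to construct a sufficient set when (10) holds and $(a,t)$ is calm. We consider two cases.

*Case 1: $P(a,t)$ is infeasible.* By Lemma 3.2, the functions $q_j=\Lambda(C_j-t)$ satisfy $\max_jq_j\ge1$ on $\Omega$. Cover $[0,1]^p$ with $\lceil\sqrt{p\kappa}\rceil^p$ cubes of diameter at most $1/\sqrt\kappa\le1/\sqrt M$.

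For each cube $Q$ that meets $\Omega_0$, Lemma 2.1 gives at most $n+1$ functions $q_j$ whose maximum is at least $1/2$ on $\{x\in\Omega\mid u\in Q\}$. All these constraints together form an infeasible system, and their number is at most $H$.

*Case 2: $P(a,t)$ is feasible.* By Lemma 4.1, choose $B$ with $|B|\le n+1$ and $a\in E_B$. For every integer $k$, put $s_k=2\sigma2^{-k}$ and

$$S_k=\{y\in\Omega_0\mid s_k/2<M\|y-u_a\|\le s_k\}.$$

These sets cover $\Omega_0\setminus\{u_a\}$. Since $\|y-u_a\|\le\sqrt p$, at most $\log_2(\sqrt p\,\kappa)$ of those with $k<0$ are nonempty.

For $k\ge0$, let $Q_k$ be the dyadic cube of generation $k$ that contains $a$. Suppose that $Q_k$ is not porous for $E_B$. Take $y\in S_k$, put $r=\|y-u_a\|$, and let $a'$ be given by Lemma 4.2. Then $\|a'-a\|\le s_k$, so $a'\in3Q_k$. The cube $Q_k$ meets $E_B$ at $a$, and therefore

$$\operatorname{dist}(a',E_B)\le\sqrt p\,\theta s_k<2\sqrt p\,\theta Mr=\frac{\gamma r}{4\sqrt\kappa}.$$

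By Lemma 4.2, $\Phi_B(y)+\langle a,y\rangle>\psi(a)$ throughout $S_k$.

By (10), at most $N+\log_2(\sqrt p\,\kappa)$ nonempty sets $S_k$ remain. For each of them, add to $B$ the indices given by Lemma 5.1 with $\rho=s_k/M$. Call the resulting set $B'$. Using also (5) at $u_a$, we obtain

$$\Phi_{B'}(u)+\langle a,u\rangle\ge\psi(a)\quad\text{for all }u\in\Omega_0, \tag{11}$$

with strict inequality if $u\ne u_a$.

Let $J=B'\setminus\{0\}$. If $x=(u,w)$ is feasible for $P_J(a,t)$, then $g_j(x)\le f(x)$ for all $j\in B'$. By (11) and Lemma 3.2,

$$f_a(x)\ge\Phi_{B'}(u)+\langle a,u\rangle\ge v_a(t),$$

and the last inequality is strict if $u\ne u_a$. Since $P_J(a,t)$ is a relaxation of $P(a,t)$, the set $J$ is sufficient. Finally,

$$|J|\le(n+1)\Big[1+(9\sqrt{p\kappa})^p\Big(4l\,(128\sqrt p\,\kappa^{3/2})^p+\log_2(\sqrt p\,\kappa)\Big)\Big].$$

Since $l=O((n+1)\ln(2m/\eta))$, this gives (9). □

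We now show that both the logarithm and an exponential dependence on $p$ are necessary.

**Proposition 5.3.** *Let $n=p+1$, $\tau\le1/4$, $L\ge\max\{1,4096\sigma\}$ and $m=s^p$, where $s\ge pL/\sigma$ is an integer. There is a problem with quadratic data, satisfying (i)–(iii), such that for every $(a,t)\in A\times[0,\tau]$ each sufficient set has at least*

$$\frac1{2p}\Big(\frac L{4096\,\sigma}\Big)^{p/2}\log_2m$$

*elements.*

*Proof.* Divide $[0,1]^p$ into $m$ cubes of side $1/s$, with centers $z_j$. On $\Omega=[0,1]^{p+1}$ define

$$f(u,w)=\frac w2+2\sigma\big\|u-\tfrac12\mathbf 1\big\|^2,\qquad C_j(u,w)=\frac34-w-\frac L2\|u-z_j\|^2 .$$

Assumptions (i)–(iii) hold, and the points with $w=1$ are feasible.

Put $w_0=3/4-t\ge1/2$ and $u_0=\frac12\mathbf 1-a/(4\sigma)\in[1/4,3/4]^p$. After dropping an additive constant, $f_a=w/2+2\sigma\|u-u_0\|^2$. Every $u$ lies within $\sqrt p/(2s)$ of some $z_j$. So the optimal value is at least

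$$\frac{w_0}2-\frac{pL}{16s^2}\ge\frac{w_0}2-\frac\sigma{16s}.$$

Let $J$ be sufficient. Take $r=2^{-i}$ with $i\ge2$ and $r^2>1/(32s)$, and put $\rho=4r\sqrt{\sigma/L}\le r/16$. Suppose that $\|u-u_0\|\le r$ and $\|u-z_j\|\ge\rho$ for all $j\in J$. Then $(u,w_0-8\sigma r^2)$ is feasible for $P_J(a,t)$. Its objective value is at most $w_0/2-2\sigma r^2$, which is smaller than the optimal value. This is a contradiction.

Therefore every open ball of radius $\rho$ contained in the shell $r/2<\|u-u_0\|<r$ contains some $z_j$ with $j\in J$. The shell contains an open ball of radius $r/4$. Take a maximal $2\rho$-separated set in the concentric ball of radius $r/8$. By comparison of volumes, it gives at least

$$\Big(\frac r{16\rho}\Big)^p=\Big(\frac L{4096\,\sigma}\Big)^{p/2}$$

disjoint balls of radius $\rho$ in the shell.

The shells for different $i$ are disjoint, and there are at least $\frac12\log_2s=\frac1{2p}\log_2m$ admissible values of $i$. □

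**Remarks.**

(i) In this example, no constraint is redundant in the description of the feasible set, for any $(a,t)$. So Theorem 5.2 does not come from a simplification of that set.

(ii) The linear perturbation cannot be omitted. Take the same constraints with $p=1$ and $m$ large, and let $f=w/2$ and $a=0$. For every $t\in[0,1/4]$, deleting any one constraint lowers the optimal value.

(iii) The random tolerance cannot be omitted either. Take $p=n=1$, $t=0$ and $C_j(u)=1/(2m^2)-(u-z_j)^2$. The problem is infeasible, but $z_j$ violates only the $j$-th constraint. So all $m$ constraints are needed, for every $a$.

## 6 Exact solution of polynomial problems

In this section $p=n$, $\Omega=[0,1]^n$, and $f,C_1,\dots,C_m$ are polynomials of degree at most $d$. Arithmetic operations, comparisons and draws of uniform random numbers have unit cost. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $n$ and $d$.

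We use the following fact from [4, Chapters 13 and 14]. There are an integer $\nu=\nu(n,d)\ge1$ and a *direct method* that solves a problem with $r\ge1$ such constraints in $O(r^\nu)$ operations. It either reports infeasibility or returns a global minimizer. The minimizer has an algebraic representation whose degree is bounded in terms of $n$ and $d$, so one more constraint can be tested at it in $O(1)$ operations.

Define

$$q=\max\{2,\lceil m^{1/(3\nu)}\rceil\},\qquad n_d=\binom{n+d}d,\qquad r=\big\lceil q^2\ln\big(2(m+1)^{n_d}\big)\big\rceil .$$

**Algorithm 6.1.** Initially, every constraint has weight $1$.

*Step 1.* Draw $r$ indices independently, with probabilities proportional to the weights. Let $R$ be the set obtained.

*Step 2.* Solve $P_R(a,t)$ by the direct method. If it is infeasible, stop and report infeasibility. Otherwise let $x$ be the solution found.

*Step 3.* Compute $V=\{j\mid C_j(x)>t\}$. If $V$ is empty, stop and return $x$.

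*Step 4.* If the weight of $V$ is at most $q^{-2}$ times the total weight, multiply the weights in $V$ by $q$. In either case, go to Step 1.

The operations of this loop alternate with those of the direct method applied to the whole problem. The first answer obtained is returned. The algorithm does not use $L$, $\sigma$, $\tau$ or $\eta$.

**Theorem 6.2.** *Algorithm 6.1 always returns a global minimizer of $P(a,t)$ or correctly reports infeasibility. With probability at least $1-\eta$ over $(a,t)$, its expected number of operations is*

$$O\big(Hm+H^{3\nu^2}\big),$$

*where $H$ is given by (9) and the expectation is over the draws of Step 1. For fixed $n,d,L,\sigma,\tau,\eta$, this is $O(m\log m)$.*

*Proof.* The answer is correct because $P_R(a,t)$ is a relaxation of $P(a,t)$. By Theorem 5.2, we may suppose that there is a sufficient set $J$ with $|J|\le H$.

If $H>q/4$, then $m\le(4H)^{3\nu}$ and the direct method finishes in $O(H^{3\nu^2})$ operations. So assume that $H\le q/4$. One pass through the loop costs $O(m+r\log(2m)+r^\nu)=O(m)$ operations. It remains to bound the number of passes.

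Whenever $V$ is nonempty, it meets $J$. This is clear if $P_J(a,t)$ is infeasible. Otherwise $f_a(x)\le v_a(t)$. If $x$ satisfied the constraints in $J$, it would be the unique solution of $P_J(a,t)$. It would then solve $P(a,t)$, and $V$ would be empty.

Hence, after $k\ge1$ updates of the weights, some index in $J$ has weight at least $q^{k/H}$. Each update multiplies the total weight by at most $1+1/q$. Therefore

$$\frac kH\ln q\le\ln m+\frac kq .$$

Since $1/q\le1/(4H)\le(\ln q)/(2H)$, we obtain $k\le2H\ln m/\ln q\le6\nu H$.

The possible sets $V$ are cut out by homogeneous half-spaces from the coefficient vectors of the polynomials $C_j-t$, which lie in $\mathbb R^{n_d}$. By Sauer's lemma there are at most $(m+1)^{n_d}$ such sets. A fixed set whose relative weight exceeds $q^{-2}$ is disjoint from $R$ with probability at most $\exp(-r/q^2)$.

Since $V\cap R=\emptyset$, the choice of $r$ shows that each pass stops or updates the weights with conditional probability at least $1/2$. So the expected number of passes is at most $2(6\nu H+1)$. □

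## 7 A trust-region model algorithm

We return to the general assumptions (i)–(iii) and suppose that $L$ is known. As in [19], we work with approximate feasible regions inside trust regions. Here several trust regions are kept at once.

At iteration $k$, the trust regions are closed dyadic subcubes $Q$ of $[0,1]^p$, of side $2^{-k}$, that meet $\Omega_0$. Put

$$\delta_k=\sqrt p\,2^{-k},\qquad e_k=L\delta_k^2/2,\qquad\Omega_Q=\{x\in\Omega\mid u\in Q\}.$$

A *model* on $Q$ consists of continuous convex functions $\tilde f,\tilde C_j$ that differ from $f_a,C_j$ by at most $e_k$ on $\Omega_Q$. One is always obtained by adding $\frac L2\|u-z\|^2$, with $z\in Q$, to each function. Define

$$\pi_Q^\pm=\{x\in\Omega_Q\mid\tilde C_j(x)\le t\pm e_k,\ j=1,\dots,m\}.$$

Every point of $\pi_Q^-$ is feasible, and $\pi_Q^+$ contains every feasible point of $\Omega_Q$. A minimum over the empty set is understood to be $+\infty$.

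**Algorithm 7.1.** Let $\varepsilon\in(0,1]$. Start with $k=0$, $U=+\infty$ and the list $\mathcal Q_0=\{[0,1]^p\}$.

*Step 1. Restoration phase.* For each $Q\in\mathcal Q_k$, choose a model and minimize $\tilde f+e_k$ on $\pi_Q^-$. If the minimum is smaller than $U$, assign it to $U$ and store the minimizer as $\bar x$.

*Step 2. Minimization phase.* For each $Q\in\mathcal Q_k$, compute the minimum $\beta_Q$ of $\tilde f-e_k$ on $\pi_Q^+$.

*Step 3. Termination.* If $\beta_Q\ge U-\varepsilon$ for all $Q\in\mathcal Q_k$, stop. Return $\bar x$ if $U<\infty$, and report infeasibility otherwise.

*Step 4. Reduction.* Discard the cubes with $\beta_Q\ge U$. Let $\mathcal Q_{k+1}$ consist of those children of the other cubes that meet $\Omega_0$. Increase $k$ and go to Step 1.

**Theorem 7.2.** *If Algorithm 7.1 stops, it either correctly reports that $P(a,t)$ is infeasible or returns a feasible $\bar x$ with $f_a(\bar x)\le v_a(t)+\varepsilon$. With probability at least $1-\eta$, for all $\varepsilon\in(0,1]$ and all choices of the models, it stops after examining at most*

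$$(49p\kappa)^{p/2}\Big(2+\log_4\frac{2pM}\varepsilon\Big)$$

*cubes. Each cube requires two convex programs.*

*Proof.* The stored point is feasible and satisfies $f_a(\bar x)\le U$. Every feasible $x$ belongs to $\Omega_Q$ for some current or discarded cube $Q$, and then $f_a(x)\ge\beta_Q$. Since $U$ never increases, the first assertion follows.

By Lemmas 3.1 and 3.3, we may suppose that $(a,t)$ is calm and $a\in G$. Fix an iteration $k$ and write $e=e_k$.

If $2\Lambda e\ge1$, then $4^k\le pL\Lambda\le p\kappa$. In this case $|\mathcal Q_{k+1}|\le(2\sqrt{p\kappa})^p$.

Now let $2\Lambda e<1$. The points of $\pi_Q^+$ satisfy $h\le t+2e$. If $P(a,t)$ is infeasible, Lemma 3.2 shows that all these sets are empty, so the algorithm stops.

Suppose that $P(a,t)$ is feasible and put $v=v_a(t)$. By (3), $v_a(t-2e)\le v+2\Lambda e<v+1$. Hence $P(a,t-2e)$ is feasible and has a solution $y$ with $f_a(y)\le v+2\Lambda e$.

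If $y\in\Omega_Q$ for some $Q\in\mathcal Q_k$, then $y\in\pi_Q^-$, so $U\le f_a(y)+2e$ after Step 1. Otherwise $y\in\Omega_Q$ for a cube discarded earlier, and $U\le\beta_Q\le f_a(y)$. In both cases,

$$U\le v+2(1+\Lambda)e. \tag{12}$$

Let $Q\in\mathcal Q_k$ have $\beta_Q<\infty$, and let $x=(u,w)$ attain this minimum. Then $f_a(x)\le\beta_Q+2e$ and $h(x)\le t+2e$. By (4) and Lemma 3.2,

$$v+\gamma\|u-u_a\|^2\le\Phi(u)+\langle a,u\rangle\le\beta_Q+2(1+\Lambda)e .$$

Together with (12), this gives

$$U-\beta_Q+\gamma\|u-u_a\|^2\le4(1+\Lambda)e\le2M\delta_k^2. \tag{13}$$

So every cube that is not discarded meets the ball with center $u_a$ and radius $\sqrt{2p\kappa}\,2^{-k}$. It follows that

$$|\mathcal Q_{k+1}|\le2^p\big(2\sqrt{2p\kappa}+2\big)^p\le(7\sqrt{p\kappa})^p .$$

Finally, if $2M\delta_k^2\le\varepsilon$, then $2\Lambda e_k<1$. The algorithm then stops, by (13) in the feasible case and by the argument above in the infeasible case. This happens within $2+\log_4(2pM/\varepsilon)$ iterations. □

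**Remark.** Suppose that $p=n$, that $\Omega$ is the unit cube, and that $f$ and the $C_j$ have $L$-Lipschitz gradients. Then the linearizations at the center of $Q$ form a model. Each cube costs one evaluation of the functions and their gradients, and two linear programs, which take $O(m)$ operations for fixed $n$ [20]. For fixed $n$ and $\kappa$, and with probability at least $1-\eta$, the algorithm therefore uses $O(\log(1/\varepsilon))$ evaluations and $O(m\log(1/\varepsilon))$ additional operations as $\varepsilon\to0$.

## 8 Conclusions

Under assumptions (i)–(iii), a random linear term and one random feasibility tolerance restore an exact Helly property with probability at least $1-\eta$. The price of nonconvexity is a factor $\log m$, and this order cannot be improved. In fixed dimension and degree, this leads to exact global solution of the perturbed polynomial problem in nearly linear time.

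These results concern $P(a,t)$. They do not improve the worst-case complexity of the unperturbed problem (1), and their constants are large.

Two quantitative questions remain open. The best exponent of $L/\sigma$ in Theorem 5.2 lies between $p/2$ and $2p$. Also, Proposition 5.3 bounds the size of a sufficient set, not the cost of finding the solution, so it does not exclude an exact algorithm with $O(m)$ operations.
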